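# Optimal convergence to the Bethe approximation for percolation on $M$-layer lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe $M$-layer construction rewires $M$ copies of a lattice uniformly at random, and produces corrections to the Bethe approximation in powers of $1/M$. We ask how much can be gained by a better rewiring. We answer for bond and site percolation over $\mathbb Z^D$, with $D\ge2$ fixed and $M$ large. Over all rewirings, the smallest possible distance between the percolation threshold and its Bethe value $1/(2D-1)$ is, up to constant factors, $M^{-1/2}$ for $D=2$, $M^{-2/3}$ for $D=3$, $M^{-1}\log M$ for $D=4$, and $M^{-1}(\log M)^{-(D-4)/2}$ for $D\ge5$. The uniform rewiring attains this order for $D\le4$. For $D\ge5$ it gives order $1/M$, and the optimal order is attained by rewirings without short loops. The lower bound follows from a one-loop inequality for the bond susceptibility, which requires no randomness or symmetry of the rewiring.

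## I. Introduction

The Bethe approximation treats a lattice as if it were a tree, and on a given lattice there is usually no small parameter that controls the error. Altieri, Angelini, Lucibello, Parisi, Ricci-Tersenghi and Rizzo [1] obtain one from the $M$-layer construction, which appeared earlier in the work of Vontobel [2]. Each site is replaced by a stack of $M$ sites, and each link by a random matching between two stacks. Every topological loop then costs a factor $1/M$. The resulting expansion has been developed for the Ising model [3] and for percolation [4].

Any choice of the matchings preserves the connectivity and the dimension of the original lattice. The uniform choice is convenient, but it leaves short loops that could be avoided. It is therefore natural to ask whether a well-designed rewiring converges much faster, for instance with a higher power of $1/M$.

In this work we settle the question for percolation. We show that the best possible shift of the critical point is of order

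$$
\psi_D(M)=\begin{cases}M^{-1/2}&D=2,\\ M^{-2/3}&D=3,\\ M^{-1}\log M&D=4,\\ M^{-1}(\log M)^{-(D-4)/2}&D\ge5.\end{cases}\tag{1}
$$

Up to four dimensions, the construction of [1] can be improved by at most a constant factor. Above four dimensions it can be improved by a factor of order $(\log M)^{(D-4)/2}$, and by no more.

The origin of (1) is simple. Loops of length $\ell$ contribute $\ell^{1-D/2}/M$ to the one-loop diagram. Loops shorter than a small multiple of $\log M$ can be eliminated. Longer ones cannot, because exponentially many paths of length $\ell$ must share about $M\ell^{D/2}$ endpoints.

The difficulty is to turn this count into a bound on an observable. For an arbitrary rewiring there is no expansion in $1/M$. The loops may overlap or concentrate on a small set, and diagrams with many loops could cancel the first correction. Our main tool, Lemma 2, bounds the full error of the Bethe approximation from below by a restricted one-loop sum.

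Let us recall what was known. A regular graph has a threshold at least as large as that of the tree [5]. Strict inequalities are proved under various hypotheses in [6, 7], without sharp rates. Benjamini, Nachmias and Peres [8] bound the shift from above by a multiple of the inverse girth. They assume non-amenability, which fails for $M$-layer lattices.

The closest quantitative results concern range-$R$ percolation on $\mathbb Z^D$, where $R^D$ plays the role of $M$. There the relative shift has order (1) for $D\le4$ and order $R^{-D}$ for $D\ge5$, by work of van der Hofstad and Sakai [9], Frei and Perkins [10], Hong [11, 12], and the recent paper [13]. These results concern one translation-invariant family of graphs. Bounds valid for arbitrary finite regular graphs have recently been proved for a related quantity, the self-intersection time of a single non-backtracking walk [14, 15]. To our knowledge, neither the lower bound (1) for all rewirings nor a rewiring with shift $o(1/M)$ was previously available.

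In Sec. II we state the results and describe the cluster as a pruned tree. In Sec. III we prove the lower bounds for every rewiring. In Sec. IV we construct rewirings that attain them, and Sec. V concludes. The estimates on non-backtracking walks are collected in Appendix A.

## II. Percolation on the $M$-layer

Fix $D\ge2$ and put $q=2D-1$. The letters $c,C$ denote positive constants that depend only on $D$, and $\asymp$ means equality up to such constants. We always assume that $M$ exceeds a constant depending on $D$. Logarithms are natural unless a base is shown.

An *$M$-layer lattice* is a graph $G$ on $\mathbb Z^D\times\{1,\dots,M\}$ that has, above each link of $\mathbb Z^D$, a perfect matching between the two stacks, and no other edges. The *position* of a vertex is its coordinate in $\mathbb Z^D$. In the *uniform rewiring* the matchings are independent and uniform.

Let $p_c(G)$ be the threshold for the existence of an infinite cluster, and define the shift

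$$\Delta(G)=q\,p_c(G)-1 .$$

**Theorem 1.** *Let $D\ge2$ and let $M$ be large. For both bond and site percolation,*

$$\inf_G\Delta(G)\asymp\psi_D(M),$$

*where the infimum runs over all $M$-layer lattices. For the uniform rewiring, almost surely, $\Delta\asymp\psi_D(M)$ if $D\le4$ and $\Delta\asymp1/M$ if $D\ge5$.*

The bond threshold never exceeds the site threshold [16]. It is thus enough to prove the lower bounds for bonds and the upper bounds for sites.

Our second result concerns the region below the Bethe critical point. Consider bond percolation with $p=(1-\tau)/q$. Let $e$ be an edge pointing to a vertex $o$, specified by $o$ and a lattice direction. The *cavity susceptibility* $\chi_e$ is the mean size of the cluster of $o$ in $G-e$. On the Bethe lattice it equals $1/\tau$. Define the truncated bubble

$$B(\tau)=\frac1M\sum_{\log M\le\ell\le1/\tau}\ell^{1-D/2}.\tag{2}$$

**Theorem 2.** *Let $D\ge2$, let $M$ be large, and let $0<\tau\le1/(2\log M)$. For every $M$-layer lattice and every $e$,*

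$$1-\tau\chi_e\ \ge\ c\,\min\{1,\,B(\tau)/\tau\}.\tag{3}$$

*Conversely, there is a random $M$-layer lattice, whose law does not depend on $\tau$, for which the mean of $1-\tau\chi_e$ is at most $C\min\{1,B(\tau)/\tau\}$ for every $e$.*

A direct evaluation of (2) gives

$$B(\psi_D(M))\asymp\psi_D(M).\tag{4}$$

Hence, for $\tau\le\psi_D(M)$, the relative error of the Bethe susceptibility is at least $c$ whatever the rewiring.

### A. The cluster as a pruned tree

We use the usual coupling with the covering tree (see e.g. [17]). Let $\mathbb T$ be the tree of non-backtracking paths that start at $o$ and do not begin with $e$. We call these paths *nodes*. A node $a$ has a length $|a|$, an endpoint $\varphi(a)\in G$, and $q$ children. Its *entrance edge* is its last edge, or $e$ if $a$ is the root.

We write $a\le b$ if $b$ extends $a$ or equals it. The segments of the line from $a$ to $b$, with and without $a$, are $[a,b]$ and $(a,b]$. The last common ancestor of $a$ and $b$ is $a\wedge b$.

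Open the edges of $\mathbb T$ independently with probability $p$, and let $T$ be the cluster of the root. The root is *accepted*. We then examine, one at a time, the children in $T$ of accepted nodes. Such a node is accepted if its endpoint differs from those of all previously accepted nodes, and it is *rejected* otherwise. Let $K$ be the set of accepted nodes.

The map $\varphi$ is injective on $K$. The state of a tree edge matters only if its image leads to a new vertex. This happens at most once for each edge of $G$, and never for $e$. Therefore $\varphi(K)$ has the law of the cluster of $o$ in $G-e$.

When $G$ is random, we reveal its edges during the exploration: examining a node reveals its entrance edge.

### B. Example: the plaquettes of the uniform rewiring

As an illustration, we show that the shortest loops already force a shift of order $1/M$ in the uniform rewiring.

Explore two generations at a time. An accepted node has on average $(qp)^2$ grandchildren in $T$. Fix two grandchildren that go around opposite sides of a plaquette of $\mathbb Z^D$. With probability $p^4$ both belong to $T$. In that case we examine their two parents first, and then the two grandchildren.

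Suppose that the first three nodes are accepted. Their vertices are new, so the fourth node lands on the same vertex as the third with probability at least $1/M$. Consequently, given any past, the mean number of accepted grandchildren is at most $(qp)^2-p^4/M$. If this is less than one, the exploration terminates almost surely. It follows that $(qp_c)^2\ge1+q^{-4}/M$, and so

$$\Delta\ge c/M\quad\text{almost surely for the uniform rewiring.}\tag{5}$$

## III. A lower bound for every rewiring

In this section $G$ is arbitrary and fixed, and $p=(1-\tau)/q\le1/3$. Then $\sum_ap^{|a|}=1/\tau$, and $T$ is almost surely finite. The relative error of the Bethe approximation is

$$\kappa=1-\tau\chi_e=\tau\sum_{f\in\mathbb T}\mathbb P(f\in T\setminus K).\tag{6}$$

We examine the nodes in depth-first (lexicographic) order, denoted by $\prec$. For a node $u$, put

$$S(u)=\{\varphi(a):a\in K,\ a\prec u\}.$$

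This set increases with $u$, and depends only on the tree edges leading into nodes that precede $u$. If $u\le b$ and $\varphi(b)\in S(u)$, then neither $b$ nor any descendant of $b$ belongs to $K$.

### A. Regular nodes

For a set $S$ of vertices of $G$, define

$$h_a(S)=\tau\sum_{f\ge a}p^{|f|-|a|}\,\mathbf 1\{\varphi((a,f])\cap S\ne\emptyset\}.\tag{7}$$

This is the probability that a random continuation of $a$, stopped with probability $\tau$ before each step, hits $S$. It is increasing in $S$. Equivalently, $h_a(S)$ is the sum of $p^{|\gamma|}$ over the non-empty continuations $\gamma$ of $a$ that end at their first visit to $S$ after time zero.

Call a node $a$ *exposed* if $a\in K$ and $h_a(\varphi(K))\le1/3$. Call it *regular* if

$$\mathbb P(a\notin K\mid a\in T)\le\tfrac1{12},\qquad \mathbb P(a\text{ exposed}\mid a\in T)\ge\tfrac16 .\tag{8}$$

Regularity is a deterministic property of a node. We first show that most nodes are regular when $\kappa$ is small.

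**Lemma 1.** *We have $\ \tau\sum_{a\text{ not regular}}p^{|a|}\le120\sqrt\kappa$.*

*Proof.* Call $a\in K$ *terminal* if the $q$ edges to its children are closed. For $a,a'\in K$, an *excursion* from $a$ to $a'$ is a non-empty continuation $\gamma$ of $a$ that ends at $\varphi(a')$ and has no interior vertex in $\varphi(K)$. Give it weight $p^{|\gamma|}$. The excursions from $a$ have total weight $h_a(\varphi(K))$.

Suppose that $a$ is terminal and $a\prec a'$. An excursion from $a$ to $a'$ cannot end with the entrance edge of $a'$. Otherwise its penultimate vertex would lie in $\varphi(K)$, so it would have length one, and $a$ would be the parent of $a'$. Its reversal is therefore an excursion from $a'$ to the earlier node $a$. This gives

$$\sum_{a\text{ terminal}}h_a(\varphi(K))\le2\sum_{a\in K}h_a\big(S(a)\cup\{\varphi(a)\}\big).\tag{9}$$

Insert (7) on the right, and consider the event that $a\in K$ and $\varphi((a,f])$ meets $S(a)\cup\{\varphi(a)\}$. It is independent of the edges from $a$ to $f$. If it occurs and those edges are open, then $f\in T\setminus K$. Each $f$ has $|f|$ strict ancestors, so

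$$\mathbb E\sum_{a\in K}h_a\big(S(a)\cup\{\varphi(a)\}\big)\le\tau\sum_f|f|\,\mathbb P(f\in T\setminus K)\le\frac{\sqrt{2\kappa}}{\tau}.\tag{10}$$

The last step uses Cauchy–Schwarz, (6), and $\sum_f|f|^2p^{|f|}\le2/\tau^3$.

Let $\delta(a)$ be the probability, given $a\in T$, that $a$ is either outside $K$, or terminal but not exposed. By (6), (9), (10) and Markov's inequality,

$$\tau\sum_ap^{|a|}\delta(a)\le\kappa+6\sqrt{2\kappa}\le10\sqrt\kappa .$$

The edges to the children of $a$ are all closed with probability $(1-p)^q\ge1/4$. Hence $\delta(a)\le1/12$ implies (8), and the lemma follows. ∎

### B. The one-loop inequality

Let $\mathcal L$ be the set of pairs $(a,b)$ of regular nodes such that $a\prec b$, $a$ is not an ancestor of $b$, and $\varphi(a)=\varphi(b)$. Such a pair has the shape of a one-loop diagram: a line from the root to $a\wedge b$, followed by two lines that meet again.

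**Lemma 2.** *We have*

$$\kappa\ \ge\ \frac1{36}\sum_{(a,b)\in\mathcal L}p^{|a|+|b|-|a\wedge b|}.\tag{11}$$

*Proof.* For $(a,b)\in\mathcal L$, let $w=a\wedge b$ and let $u$ be the child of $w$ on the line to $b$. Then $a\prec u$. For $f\ge b$, define the events

$$A=\{\varphi([u,b])\cap S(w)=\emptyset\},$$

$$E(a,b,f)=\{f\in T\}\cap\{a\in K\}\cap A\cap\{\varphi((b,f])\cap S(u)=\emptyset\}.$$

On $E(a,b,f)$ we have $\varphi(b)\in S(u)$, so $f\in T\setminus K$.

The key point is that *for fixed $f$ these events are disjoint*. To see this, assume that $E(a,b,f)$ occurs and take $u'\le w$. The nodes of $[u',w]$ are accepted, being ancestors of $a$, so their endpoints avoid $S(u')$. The endpoints of $[u,f]$ also avoid $S(u')$, because $S(u')\subset S(w)\subset S(u)$.

Thus $u$ is the first node on the line from the root to $f$ for which $\varphi([u,f])$ meets $S(u)$. Next, $b$ is the last node of $[u,f]$ with endpoint in $S(u)$. Finally, $a$ is the unique accepted node with that endpoint. The configuration and $f$ therefore determine $(a,b)$. By (6),

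$$\kappa\ge\sum_{(a,b)\in\mathcal L}\tau\sum_{f\ge b}\mathbb P(E(a,b,f)).$$

The last three conditions in $E(a,b,f)$ imply $w\in T$, and they are independent of the edges from $w$ to $f$. Summing over $f$ with (7), we find

$$\tau\sum_{f\ge b}\mathbb P(E(a,b,f))=p^{|b|-|w|}\;\mathbb E\Big[\mathbf 1\{a\in K\}\,\mathbf 1_A\,\big(1-h_b(S(u))\big)\Big].\tag{12}$$

Since $\varphi(a)=\varphi(b)$, a continuation of $b$ is also a continuation of $a$, unless it begins with the entrance edge of $a$. Hence $h_b(S)\le p+h_a(S)$ for every $S$. If $a$ is exposed, this gives $1-h_b(S(u))\ge1/3$.

The event $A$ does not depend on the edges below $w$. Therefore

$$\mathbb P(A^c\mid a\in T)=\mathbb P(A^c\mid b\in T)\le\mathbb P(b\notin K\mid b\in T)\le\tfrac1{12}.$$

By (8), the expectation in (12) is at least $\frac13\big(\frac16-\frac1{12}\big)p^{|a|}$. This proves (11). ∎

So far we have used only that $G$ is regular of degree at least four.

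### C. Counting the unavoidable loops

We now prove (3). We may assume $120\sqrt\kappa\le1/64$, since otherwise $\kappa\ge c$.

Let $m$ be a power of two with $\log M\le m\le1/\tau$. By (A1), there is a constant $C_1$ with the following property. For every node $v$ and every $j<2m$, at least half of the descendants $j$ generations below $v$ have their position within $C_1\sqrt m$ of the position of $v$.

Let $R(v,m)$ be the set of regular descendants $a$ of $v$ that lie within this distance and satisfy $m\le|a|-|v|<2m$. Put

$$x_v=\sum_{a\in R(v,m)}p^{|a|-|v|}.$$

A non-regular node is omitted from at most $m$ of these sums, and $(1-\tau)^{2m}\ge1/16$. Lemma 1 thus yields

$$\tau\sum_vp^{|v|}x_v\ge\frac m{32}-120\,m\sqrt\kappa\ge\frac m{64}.\tag{13}$$

The endpoints of $R(v,m)$ lie in a set of at most $CMm^{D/2}$ vertices. By Cauchy–Schwarz,

$$\sum_{\substack{a,b\in R(v,m)\\ \varphi(a)=\varphi(b)}}p^{|a|+|b|-2|v|}\ge\frac{x_v^2}{CMm^{D/2}}.\tag{14}$$

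Average (14) over $v$ with the probability weights $\tau p^{|v|}$. By (13) and Jensen's inequality, the right side averages to at least $c\,m^{2-D/2}/M$.

The pairs with $a\le b$ or $b\le a$ contribute at most $2m^2p^m$ to the left side of (14). This is negligible for large $M$, because $m\ge\log M$ implies

$$Mm^{D/2}p^m\le m^{D/2}(\mathrm e/3)^m .$$

All other pairs belong to $\mathcal L$, up to their order. Therefore

$$\sum_v\ \sum_{\substack{(a,b)\in\mathcal L\\ a,b\in R(v,m)}}p^{|a|+|b|-|v|}\ge\frac{c\,m^{2-D/2}}{\tau M}.\tag{15}$$

Now sum (15) over $m$. For a given pair $(a,b)$, the node $v$ satisfies $v\le a\wedge b$ and determines $m$. Moreover,

$$\sum_{v\le a\wedge b}p^{-|v|}\le\tfrac32\,p^{-|a\wedge b|}.$$

By Lemma 2, the left sides add up to at most $54\kappa$. The right sides add up to at least $cB(\tau)/\tau$, since $1/\tau\ge2\log M$. This proves (3).

### D. The critical point

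We pass to the threshold by a cavity form of the mean-field bound of Aizenman and Newman [18]. With $\chi^*=\sup_e\chi_e$ evaluated at $p$, it reads

$$q\,p_c\ge qp+1/\chi^*.\tag{16}$$

To prove it, take $p'>p$ and give the edges of $G$ independent uniform labels. Explore the cluster of $o$ in $G-e$, looking only at edges that lead to undiscovered vertices. Follow an edge if its label is at most $p$, and set it aside if its label lies in $(p,p']$.

Each discovered vertex looks at no more than $q$ fresh labels. So on average at most $q(p'-p)\chi^*$ edges are set aside. Restart from the head of each such edge $e'$, if that vertex is still undiscovered. The restart takes place in a subgraph of $G-e'$ with fresh labels, and obeys the same bound. If $q(p'-p)\chi^*<1$, the procedure terminates almost surely and the $p'$-cluster is finite. This proves (16).

Take $\tau=\psi_D(M)$. By (3) and (4), $\chi^*\le(1-c)/\tau$. Then (16) gives

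$$\Delta(G)\ge c\,\psi_D(M)\quad\text{for every $M$-layer lattice }G.\tag{17}$$

## IV. The $M$-layer without short loops

### A. The ensemble

Fix an integer $g$ with $3\le g\le\frac12\log_qM$. We forbid cycles of length at most $g$. The proof below uses the classical switching method for graphs of large girth [19, 20].

**Lemma 3.** *There is a probability measure $\nu_g$ on $M$-layer lattices without cycles of length at most $g$ that has the following property. Let $H$ be a finite set of edges with $\nu_g(H\subset G)>0$. Let $xy\notin H$ be a possible edge above a link that carries at most $M/2$ edges of $H$. Then*

$$\nu_g(xy\in G\mid H\subset G)\le4/M.\tag{18}$$

*For $g=3$ one can take the uniform rewiring.*

*Proof.* Work first above a finite box. Given an edge $xy$, at most $q^g\le\sqrt M$ vertices lie within distance $g-1$ of $\{x,y\}$. So at least $M-\sqrt M$ edges $x'y'$ above the same link are at distance at least $g$ from $xy$. Here $x'$ denotes the end in the stack of $x$. A *switch* replaces $xy$ and such an edge $x'y'$ by $xy'$ and $x'y$.

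A cycle created by the switch is of one of two kinds. It may contain an old path from $\{x,y\}$ to $\{x',y'\}$, and then it is longer than $g$. Otherwise it uses both new edges and an old path from $x$ to $y$, and then it is strictly longer than an old cycle through $xy$.

Suppose that the shortest cycles have length at most $g$. Switching an edge on one of them reduces their number and creates no shorter cycle. By iteration, rewirings of girth greater than $g$ exist. The same dichotomy shows that switches preserve this class.

Take the uniform measure on the class. A member containing $H$ and $xy$ admits at least $M/2-\sqrt M\ge M/4$ switches of $xy$ that preserve $H$. The result of a switch determines the original graph, since $x'$ and $y'$ are the new partners of $y$ and $x$. This proves (18) in the box.

Finally, let the box grow and take a subsequential limit. Both the girth condition and (18) pass to the limit. For $g=3$ there is no constraint, because $G$ is bipartite. ∎

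### B. Rejections in the exploration

We now explore $G\sim\nu_g$ as in Sec. II A, allowing finitely many roots at distinct vertices. A node is specified by its root and its sequence of directions, so its position is known in advance. Write $\operatorname{dist}$ for the tree distance, which is infinite between nodes with different roots.

A node is *spoiled* if its entrance edge is revealed from the other end before the node is examined. A spoiled node is rejected if it is examined. The rejection of an unspoiled node is called *direct*.

**Lemma 4.** *Nodes are spoiled only by direct rejections, and each direct rejection spoils at most one node. Given the past, the node $b$ being examined is directly rejected with probability at most $4J_b/M$. Here $J_b$ is the number of accepted nodes $a$ with the same position as $b$ and with $\operatorname{dist}(a,b)>g$.*

*Proof.* The node whose examination spoils $b$ ends at the vertex of the parent of $b$. If it were accepted, it would be that parent, and $b$ would backtrack. It is therefore directly rejected. The edge it reveals determines $b$.

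Now let $b$ be unspoiled. It cannot land on an accepted node $a$ with $\operatorname{dist}(a,b)\le g$, since this would close a cycle of length at most $g$. If at most $M/2$ edges have been revealed above its link, the bound follows from (18).

Otherwise, more than $M/2$ accepted nodes share the position of $b$, because both ends of a revealed edge belong to accepted nodes. At most $2q^g\le M/4$ of them are within tree distance $g$ of $b$. In this case $4J_b/M\ge1$. ∎

For sets of nodes $U,V$, let $I(U,V)$ count the pairs in $U\times V$ that have the same position and tree distance greater than $g$. If two nodes at tree distance $\ell$ have the same position, the path between them projects to a non-backtracking walk that returns to its starting point. By (A2), for each node $w$,

$$\#\{(a,b):a\wedge b=w,\ \operatorname{dist}(a,b)=\ell,\ \text{same position}\}\le Cq^\ell\ell^{1-D/2}.\tag{19}$$

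This already completes the proof of Theorem 2. Each rejected node accounts on average for $1/\tau$ nodes of $T\setminus K$. By (6), $\kappa$ is therefore the mean number of rejections. Lemma 4 and (19) give

$$\int\kappa\,d\nu_g\le\frac8M\,\mathbb E\,I(T,T)\le\frac C{\tau M}\sum_{\ell>g}\ell^{1-D/2}(1-\tau)^\ell .$$

For $g=\lfloor\frac12\log_qM\rfloor$ and $\tau\le1/(2\log M)$, the right side is at most $CB(\tau)/\tau$. Also $\kappa\le1$, and Theorem 2 follows.

### C. Survival above the Bethe critical point

It remains to produce an infinite cluster. We use a block construction of the type familiar for spatial epidemics [11, 21]. A version based on two moments of a branching random walk is given for range-$R$ percolation in [13]. Here Lemma 4 removes the pairs at tree distance at most $g$ from the estimates.

**Lemma 5.** *There are positive constants $\eta,n_0,C$, depending only on $D$, with the following property. If the integer $n\ge\max(n_0,g)$ satisfies*

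$$\zeta:=\frac nM\sum_{g<\ell\le4n}\ell^{1-D/2}\le\eta,\tag{20}$$

*then, with positive $\nu_g$-probability, site percolation has $\Delta(G)\le C/n$.*

*Proof.* For site percolation, the independent states are carried by the nodes. The state of a node is inspected only after the node is accepted, and it then becomes the state of its vertex. Children are examined only if their parent is accepted and open. The finitely many roots are declared accepted and open, which does not affect the existence of an infinite cluster.

We will use that $n^{3-D/2}/M\le C\zeta$, which holds because $n\ge g$.

*Blocks and constants.* Let $\|\cdot\|$ be the $\ell^1$ norm. For $z\in\mathbb Z^2\subset\mathbb Z^D$ and a neighbour $z'\in\mathbb Z^2$, define the *block* and the *port*

$$Q_z=\{x:\|x-10\sqrt n\,z\|\le8\sqrt n\},\qquad \Pi_{zz'}=\{x:\|x-5\sqrt n\,(z+z')\|\le\sqrt n\}.$$

Only neighbouring blocks intersect. The port $\Pi_{zz'}$ lies in $Q_z\cap Q_{z'}$, at distance at least $6\sqrt n$ from every other block.

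By Appendix A, there is $c_0>0$ such that the following holds for $n\ge n_0$. A non-backtracking walk started in a port of $z$ stays in $Q_z$ for $n$ steps and ends in any prescribed port of $z$ with probability at least $c_0$. Set

$$\Lambda=4/c_0,\qquad qp=\Lambda^{1/n},\qquad N=\lceil50q^2\Lambda^2\rceil\,n,\qquad\varepsilon=1/(1000\Lambda).$$

The constant $\eta$ is chosen last. Since $qp\le1+C/n$, it is enough to show that percolation occurs with positive probability at this $p$.

*Seeds.* A *seed* is an unexamined, unspoiled node whose parent is accepted and open. Let $\mathcal S$ be a set of nodes, none an ancestor of another. Grow from it a *free forest*, in which every open node has all its $q$ children and nothing is rejected. Let $F(\mathcal S)$ consist of its generations $0,\dots,n-1$, and let $F_n(\mathcal S)$ be its generation $n$.

For a set $\mathcal O$ of earlier nodes, define the energy

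$$\mathcal E(\mathcal S,\mathcal O)=\frac1M\,\mathbb E\,I\big(F(\mathcal S),\,F(\mathcal S)\cup\mathcal O\big),$$

where the expectation is over this forest. The energy is increasing in both arguments.

*Running a block.* Block $z$ starts from a set $\mathcal S$ of $N$ seeds in one of its ports. We examine the seeds and their descendants in generations $0,\dots,n-1$, restricting to nodes positioned in $Q_z$ whose parents are accepted and open. The run stops and fails if it would need more than $100\Lambda Nn$ examinations.

Let $\mathcal O_z$ be the set of nodes accepted in the run, together with the roots if $z=0$. The block *succeeds* if each of its four ports contains a set $\mathcal S'$ of $N$ seeds of generation $n$ with

$$\mathcal E(\mathcal S',\mathcal O_z)\le\varepsilon N .$$

We run block $0$ first. Afterwards, as long as some block $z$ that has not been run has a successful neighbour $z'$, we take the first such pair in a fixed order. We run $z$ from the seeds that $z'$ left in $\Pi_{zz'}$. These are still unspoiled, since all other blocks are far from that port.

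*The probability of success.* Condition on the past, and suppose that $\mathcal E(\mathcal S,\mathcal O_{z'})\le\varepsilon N$. For $z=0$, replace $\mathcal O_{z'}$ by the set of roots; these will be $N$ vertices positioned in $Q_0$. We bound four sources of failure.

(i) *Too many examinations.* Since $\mathbb E|F(\mathcal S)|\le\Lambda Nn$, the run is stopped with probability at most $1/100$.

(ii) *Too few arrivals.* Let $Y$ count the nodes of $F_n(\mathcal S)$ whose line from the seed stays in $Q_z$ and ends in a given port. Then $\mathbb EY\ge c_0\Lambda N=4N$.

The size of generation $n$ of a single tree has second moment at most $\Lambda^2(1+q^2n)$. The $N$ trees are independent, so $\operatorname{Var}Y\le2q^2\Lambda^2nN$. By Chebyshev's inequality, $\mathbb P(Y<2N)\le1/100$ for each port.

(iii) *Too many losses.* Apart from $\mathcal O_{z'}$, the earlier accepted nodes in $Q_z$ come from at most three blocks. They number at most $CNn$, and lie at distance at least $6\sqrt n$ from the seeds. By (A2), each of them shares its position with at most $CNn^{1-D/2}$ nodes of $F(\mathcal S)$ on average. Lemma 4 bounds the mean number of direct rejections by

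$$4\varepsilon N+CN^2n^{2-D/2}/M\le4\varepsilon N+C\zeta N\le5\varepsilon N,$$

if $\eta$ is small.

Call a node of $F_n(\mathcal S)$ *lost* if it is spoiled or descends from a rejected node. The states of a rejected node and of its descendants are never inspected. It therefore has on average at most $\Lambda$ descendants in $F_n(\mathcal S)$. By the first part of Lemma 4, the mean number of lost nodes is at most $10\Lambda\varepsilon N=N/100$. More than $N$ nodes are lost with probability at most $1/100$.

(iv) *Too much energy.* For every $\mathcal S'\subset F_n(\mathcal S)$,

$$\mathcal E(\mathcal S',\mathcal O_z)\le\mathcal E\big(F_n(\mathcal S),\,F(\mathcal S)\cup\{\text{roots}\}\big).\tag{21}$$

The mean of the right side is $1/M$ times a mean number of pairs with the same position. One member of the pair lies in generations $n,\dots,2n-1$ of the free forest of $\mathcal S$. The other is a root or lies in generations $0,\dots,2n-1$.

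Consider two descendants of the same seed, at tree distance $\ell$, with last common ancestor in generation $t$. Both are present with probability at most $p^{t+\ell-1}$. By (19), such pairs contribute at most

$$\frac{CN}{M}\sum_{t<2n}\ \sum_{g<\ell\le4n}(qp)^{t+\ell}\,\ell^{1-D/2}\le C\zeta N.\tag{22}$$

For the remaining pairs we use the independence of the trees. By (A2), generations $n,\dots,2n-1$ of one tree put on average at most $Cn^{1-D/2}$ nodes at any given position. These pairs contribute at most $CN^2n^{2-D/2}/M\le C\zeta N$. For small $\eta$, the right side of (21) thus exceeds $\varepsilon N$ with probability at most $1/100$.

If none of these failures occurs, each port contains at least $N$ seeds, and any $N$ of them have energy at most $\varepsilon N$. The block therefore succeeds with conditional probability at least $0.93$.

*The first seeds.* Fix a port $\Pi$ of block $0$ and a unit lattice vector $s$. Choose $N$ distinct roots uniformly among the vertices positioned in $\Pi-s$. There are at least $cMn^{D/2}\ge cn^3/\eta$ such vertices, which is enough for small $\eta$. Give each root a single child, in direction $s$, and take these children as seeds.

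Pairs with the same root contribute at most $C\zeta N$ to the energy, as in (22). Given one root, another root has any specified position with probability at most $Cn^{-D/2}$. So pairs with different roots contribute on average at most $C(Nn)^2n^{-D/2}/M\le C\zeta N$. For small $\eta$, some choice of roots has energy at most $\varepsilon N$, and we fix that choice.

*Conclusion.* We use Lemma 1 of Grimmett and Marstrand [22]. It states that such an exploration of $\mathbb Z^2$ has infinitely many successes with positive probability, provided the conditional success probabilities are at least a constant larger than the site threshold of $\mathbb Z^2$. That threshold is at most $7/8$ [16], which is less than $0.93$. Infinitely many successes give an infinite open cluster in $G$. ∎

We can now finish the proof of Theorem 1. Take $g=\lfloor\frac12\log_qM\rfloor$ and $n=\lfloor\theta/\psi_D(M)\rfloor$. The quantity $M\zeta$ is at most a constant times

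$$n^2\ \ (D=2),\qquad n^{3/2}\ \ (D=3),\qquad n\log n\ \ (D=4),\qquad n\,g^{2-D/2}\ \ (D\ge5).$$

Condition (20) therefore holds for a small constant $\theta>0$. Lemma 5 gives a lattice with $\Delta\le C\psi_D(M)$, which matches (17).

For the uniform rewiring take $g=3$. The same choice of $n$ works for $D\le4$, and $n=\lfloor\theta M\rfloor$ works for $D\ge5$. The threshold is a translation-invariant function of independent, identically distributed matchings, so it is almost surely constant. The upper bounds thus hold almost surely, and they match (17) and (5).

## V. Conclusions

We have determined, up to constants, how closely an $M$-layer lattice over $\mathbb Z^D$ can reproduce the Bethe percolation threshold. The answer is given by the one-loop diagram with the loops shorter than $\log M$ removed. For $D\le4$ this removal does not change the order of the shift, and the uniform rewiring of [1] is already optimal. For $D\ge5$ short loops dominate, and removing them gains a power of $\log M$. In no dimension $D\ge2$ can a power of $M$ be gained.

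The upper bound also applies to the Ising ferromagnet with unit couplings. Its random-cluster representation dominates bond percolation with $p=\tanh\beta$ [23]. Hence the lattices found above satisfy $q\tanh\beta_c-1\le C\psi_D(M)$, which is $o(1/M)$ for $D\ge5$. We do not claim that this order is optimal for the Ising model.

We have not determined the optimal constants, nor whether a translation-invariant rewiring can attain (1). Such a rewiring would also be free of the spurious disorder discussed in [1].

## Appendix A: Non-backtracking walks

Let $X_t$ be a uniform non-backtracking walk on $\mathbb Z^D$, with $X_0=0$ and a prescribed previous step $s_0$. Its steps satisfy $\mathbb E[s_{t+1}\mid s_t]=s_t/q$. Therefore $X_t+s_t/(q-1)$ is a martingale with bounded increments. For $t\ge1$, orthogonality of the increments and Azuma's inequality give

$$\mathbb E\|X_t\|^2\le Ct,\qquad\mathbb P(\|X_t\|\ge r)\le C\mathrm e^{-cr^2/t}.\tag{A1}$$

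Let $\mathcal N_t(x)$ count the non-backtracking walks of length $t$ from $0$ to $x$. We claim that, for $t\ge1$,

$$\mathbb P(X_t=x)\le q^{-t}\mathcal N_t(x)\le C\,t^{-D/2}\,\mathrm e^{-c\|x\|^2/t}.\tag{A2}$$

The first inequality is immediate. For the second, put $\omega(k)=D^{-1}\sum_\mu\cos k_\mu$. The generating function of the Fourier transforms is [24; 1, Appendix B]

$$\sum_{t\ge1}\hat{\mathcal N}_t(k)\,z^t=\frac{2Dz(\omega-z)}{1-2D\omega z+qz^2}.$$

Its coefficients obey a linear recursion with characteristic roots $D\omega\pm\sqrt{D^2\omega^2-q}$. For $|\omega|$ near one, the roots are separated and have modulus at most $q-D(1-|\omega|)$. Elsewhere their moduli are bounded by a constant smaller than $q$. Thus

$$|\hat{\mathcal N}_t(k)|\le Cq^t\mathrm e^{-ct(1-|\omega(k)|)},$$

and integration over $k$ gives $\mathcal N_t(x)\le Cq^tt^{-D/2}$.

To obtain the Gaussian factor, cut a walk into two halves. One half has displacement at least $\|x\|/2$. Applying (A1) to that half and the uniform bound to the other proves (A2).

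Finally, the steps form a finite irreducible Markov chain. The functional central limit theorem (see also [24]) shows that $X_{\lfloor nt\rfloor}/\sqrt n$ converges to a non-degenerate Brownian motion, for each $s_0$.

Take any point in a port of $z$, and join it by a straight segment to the centre of any port of $z$. This segment stays within $6\sqrt n$ of the centre of $Q_z$. For large $n$, the walk follows it at constant speed to within $\sqrt n$, with probability bounded away from zero. The bound is uniform because the rescaled segments form a compact family. This gives the constant $c_0$ used in Lemma 5.
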